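# GAUSSIAN COUPLING OF IMAGE NOISE OVER ALL TRIANGLES: AN ITERATED LOGARITHM FOR UNKNOWN MESH SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bivariate spline estimators see the measurement errors of an image only through weighted sums over triangles. We ask how closely iid errors on a square grid of $N$ pixels can be coupled with Gaussian errors over all triangles of size at most $h_2$, when the error on a triangle of size $h$ is measured in units of $N^{1/4}\max(h,h_1)^{1/2}$. For every non-Gaussian error law with $p>4$ moments, and $N^{-\gamma}\le h_1\le h_2\le1$ with $\gamma<1/2-2/p$, the smallest attainable error has exact order $\{\log\log(16h_2/h_1)\}^{1/2}$. A coupling designed for one mesh size therefore needs no logarithmic factor, while a polynomial range of mesh sizes costs exactly $(\log\log N)^{1/2}$. The upper bound extends to polygons with any number of edges and to the normal equations of the spline mean estimator for longitudinal images.

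*Key words and phrases:* Bivariate splines, Discrepancy, Imaging data, Strong approximation, Triangulation.

## 1. Introduction

Images in medicine and oceanography are recorded on regular pixel grids, but the regions of interest often have ragged boundaries and holes. Bivariate splines (Lai and Schumaker (2007)) handle such regions by cutting them into triangles. Neither the position nor the size of the triangles is dictated by the data, and several triangulations are usually tried. It is thus desirable to have one Gaussian approximation of the pixel noise that is valid for all of them.

Hu and Li (2024) established oracle efficiency of the spline mean estimator for longitudinal images. Their Assumption (A5) threads the $N$ pixels along a path and couples the partial sums along it with Gaussian sums, with error $N^{\beta_2}$. This serves their purpose, since the noise only has to be negligible. However, a row-by-row path enters a triangle of height $h$ about $N^{1/2}h$ times. The resulting bound $N^{1/2+\beta_2}h$ exceeds the standard deviation of the sum being approximated. We ask what the best coupling over the triangles themselves is, and whether it must know their size.

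Massart (1989) and Rio (1993) obtained, for Vapnik–Chervonenkis classes of planar sets with regular boundaries, an error of order $N^{1/4}$ times a power of $\log N$. For empirical processes, Rio (1994) localized the bound to sets of small perimeter, with a square root of a logarithm; see also Cattaneo and Yu (2024). Beck (1985) showed that the power $1/4$ is necessary for discs. Bonnerjee and Karmakar (2026) treated dependent fields over rectangles, again up to logarithms. In combinatorial discrepancy the logarithm was removed by Matoušek (1995) for half-planes and by Smirnov (2026) for triangles. Those theorems produce one good vector of signs, whereas a coupling must reproduce two prescribed product laws.

We determine the exact order. Under a moment condition tied to the smallest mesh size, Theorem 1 gives the error $N^{1/4}h^{1/2}$, with no logarithm, for all triangles of size at most $h$ at all locations. Serving $J$ dyadic sizes at once multiplies this by $\{\log(eJ)\}^{1/2}$. Theorem 2 shows that this factor is necessary for every non-Gaussian law. Heuristically, each size imposes about $N$ constraints on $N$ variables, and the factor is the one in Spencer's (1985) theorem for $JN$ constraints.

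The construction compares two Brownian martingales, as in Eldan, Mikulincer and Zhai (2020). It uses barrier functions of the kind developed by Batson, Spielman and Srivastava (2012) and applied to discrepancy by Bansal, Laddha and Vempala (2022) and Pesenti and Vladu (2023). Here the barrier steers a rotation of the Brownian increments, which leaves both marginal laws intact.

Section 2 sets up the problem, Section 3 states the results, and Section 4 constructs the coupling. Section 5 concludes. Proofs are in the Supplementary Material below.

## 2. Model and Coupling Criterion

### 2.1 Imaging model

Let $\mathbb G=\{1/M,\ldots,1\}^2$ and $N=M^2$. At the pixels $x$ of a domain $\Omega\subset[0,1]^2$ one observes
$$Y_{t,x}=\eta_t(x)+\sigma(x)\varepsilon_{t,x},\qquad t=1,\ldots,n,$$
where the $\varepsilon_{t,x}$ are iid with mean $0$ and variance $1$. We extend the errors to all of $\mathbb G$ by independent copies.

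For a closed triangle $T$, let $|T|$ be its diameter and $b_1,b_2,b_3$ its barycentric coordinates. The Bernstein polynomials of degree $d=i+j+k$ are $B^{T,d}_{ijk}=d!\,b_1^ib_2^jb_3^k/(i!j!k!)$. The least squares spline estimator of the mean depends on the errors only through the sums
$$S^T_{ijk}(\varepsilon)=n^{-1}\sum_{t=1}^n\sum_{x\in T\cap\mathbb G}B^{T,d}_{ijk}(x)\sigma(x)\varepsilon_{t,x},$$
apart from the convention for pixels on shared edges.

### 2.2 Coupling error

Consider first one image. A *coupling* is a joint law of $\varepsilon=(\varepsilon_x)_{x\in\mathbb G}$ and a vector $Z$ of iid $N(0,1)$ variables. For $w\in\mathbb R^{\mathbb G}$ write $w(S)=\sum_{x\in S\cap\mathbb G}w_x$. For $0<h_1\le h_2\le1$ define
$$\mathcal D(w)=\sup_{|T|\le h_2}\frac{|w(T)|}{N^{1/4}\max(|T|,h_1)^{1/2}},\qquad \mathcal L=\{\log\log(16h_2/h_1)\}^{1/2}.$$
The triangles may have any shape and position.

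If $S$ is a closed convex polygon with at most five sides and diameter $h\le h_2$, then
$$|w(S)|\le12N^{1/4}\max(h,h_1)^{1/2}\mathcal D(w).\tag{2.1}$$
Indeed, enlarge $S$ slightly, cut it into three triangles, and cut each of these into four. A tiny generic translation removes all pixels from the cuts.

## 3. Main results

### 3.1 Technical assumptions

(A1) $\mathbb E|\varepsilon_x|^p\le m_p<\infty$ for some $p>4$.

(A2) $N^{-\gamma}\le h_1\le h_2\le1$ for some $\gamma\in[0,1/2-2/p)$.

The exponent in (A2) cannot be increased. If $\gamma>1/2-2/p$, some law satisfying (A1) has $\max_x|\varepsilon_x|$ polynomially larger than $N^{1/4-\gamma/2}$, and a triangle can isolate that pixel.

### 3.2 Optimal order of the coupling error

**Theorem 1.** *Under Assumptions (A1) and (A2), there is a coupling such that*
$$\mathbb P\{\mathcal D(\varepsilon-Z)>C\mathcal L\}\le CN^{-\delta},$$
*where $C,\delta>0$ depend only on $p$, $m_p$ and $\gamma$.*

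The matching lower bound needs only a finite variance.

**Theorem 2.** *Suppose that the error law is fixed and is not $N(0,1)$. There is $c>0$, depending only on this law, such that for any sequences $2N^{-1/2}\le h_1\le h_2\le1$ and any couplings,*
$$\mathbb P\{\mathcal D(\varepsilon-Z)\ge c\mathcal L\}\to1\quad\text{as }N\to\infty.$$

**Remark 1.** With $h_1=h_2=1$, the optimal error over all triangles has exact order $N^{1/4}$. With $h_1=N^{-\gamma}$, $\gamma>0$ and $h_2=1$, the optimal $\mathcal D$ has exact order $(\log\log N)^{1/2}$. Hence no coupling is optimal at every mesh size.

**Remark 2.** Hu and Li (2024) select the mesh size within a factor of ten of $(N^{3/16}\log\log N)^{-1}$. For that range $\mathcal L$ is bounded, and (A2) holds for large $N$ when $p>32/5$.

### 3.3 Extension to complicated regions and spline weights

**Corollary 1.** *Assume (A1) and (A2) with $h_1=N^{-\gamma}$, $h_2=1$ and $N\ge16$. Under the coupling of Theorem 1, with probability at least $1-CN^{-\delta}$, every polygon $P\subset[0,1]^2$ with no pixel on its boundary satisfies*
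$$|(\varepsilon-Z)(P)|\le CN^{1/4}(\log\log N)^{1/2}\sum_{\text{edges }e}\max(|e|,h_1)^{1/2}.$$
*The constant does not depend on the number of edges or holes.*

**Corollary 2.** *Assume (A1), (A2) and $\sigma\in C^2([0,1]^2)$, and fix $d$. For every $n$, the errors can be coupled with iid $N(0,1)$ variables $Z_{t,x}$ so that, with probability at least $1-CN^{-\delta}$,*
$$|S^T_{ijk}(\varepsilon)-S^T_{ijk}(Z)|\le Cn^{-1/2}N^{1/4}\max(|T|,h_1)^{1/2}\mathcal L$$
*for all $|T|\le h_2$ and $i+j+k=d$. The constants do not depend on $n$ or $\Omega$.*

Since it holds for all triangles at once, Corollary 2 covers triangulations chosen from the data.

## 4. Construction of the Coupling

Here and in Sections S1–S4, lengths are measured in pixels, so that $\mathbb G=\{1,\ldots,M\}^2$ and $\ell_i=Mh_i$. After rounding up, we may assume that $M,\ell_1,\ell_2$ are powers of two, that $M$ is large, and that $\ell_1\ge M^\alpha$ for a fixed $\alpha\in(4/p,1)$. Fix $\kappa\in(0,1/20]$ with $4/p+10\kappa\le\alpha$.

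All side lengths and widths below are powers of two. The grid is partitioned into *$s$-blocks* of side $s$, and $\Pi_s$ denotes averaging over them. A *box* of *scale* $\ell$ is an $\ell$-block with $\ell_1\le\ell\le\ell_2$. If $J$ is the number of scales, then $\log(eJ)\asymp\mathcal L^2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the trace norm.

### 4.1 Tubes and links

Let $K$ be a box of scale $\ell$ with lower left pixel $x_K$, and let $e_\theta=(\cos\theta,\sin\theta)$. The *tubes* of $K$ of *width* $b\le\ell$ are the sets
$$\{x\in K:|(x-x_K)\cdot e_\theta-u|\le10b\},\qquad\theta\in(\pi b/\ell)\mathbb Z\cap[0,\pi),\quad u\in b\mathbb Z\cap[-2\ell,2\ell],$$
counted with multiplicity. If a line meets the convex hull of $K$, the pixels of $K$ within distance $3b$ of it lie in one tube. By comparing areas, the part of a tube inside an $S$-block meets at most $C(1+b/s)S/s$ blocks of side $s\le S$. We use this count without comment.

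**Lemma 1.** *Each box $K$ of scale $\ell$ has finitely many families $\mathcal A_{K,c}\subset\mathbb R^{\mathbb G}$ of vectors, called links, indexed by classes $c=(b,\lambda)$ with $b\le\ell$ and $\lambda\in\{1,1/2,\ldots\}$, with the following properties.*

*(a) A link $a$ vanishes outside an associated tube $\tau_a$ of $K$ of width $b$ and is constant on $b$-blocks. Moreover $|a_x|\le2\ell^{-1/2}$ and $\|a\|^2\le C\lambda b$.*

*(b) Counting repetitions, all tubes carry equally many links, and $|\mathcal A_{K,c}|\le C\lambda^{-7}\ell^2$.*

*(c) For every triangle $T$ and every $w$, $\ |w(T\cap K)|\le3\ell^{1/2}\sum_c\max_{a\in\mathcal A_{K,c}}a^\top w$.*

### 4.2 Potential function

Put $\chi_0=\kappa/672$ and $\chi=\chi_0/\log(eJ)$. For $y\in\mathbb R^k$, let $u>\max_jy_j$ be the unique number for which the values $\rho_j=(u-y_j)^{-1/\chi}$ average to one. Define
$$\mu_j=\rho_j/k,\qquad f(y)=u+\frac{\chi}{(1-\chi)k}\sum_j\rho_j^{1-\chi}.$$
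Then $f(y)\ge\max_jy_j$ and $f(0)\le2$. With $v_j=\mu_j\rho_j^\chi/\chi$, implicit differentiation gives
$$\nabla f=\mu,\qquad\nabla^2f=\operatorname{diag}(v)-vv^\top\big/\textstyle\sum_jv_j\preceq\operatorname{diag}(v).$$

Let $R_c=\chi^{-1/2}(\lambda/b)^{\kappa/2}$ and $\Lambda=\log M$, and set
$$F_K(w)=\sum_cR_cf\big\{(a^\top w/R_c)_{a\in\mathcal A_{K,c}}\big\},\qquad\Phi=\sum_Ke^{\Lambda F_K}.$$
Then
$$F_K(0)\le C\chi^{-1/2},\qquad|w(T\cap K)|\le3\ell^{1/2}F_K(w).\tag{4.1}$$
Write $\pi_K=e^{\Lambda F_K}/\Phi$ and $g_{K,c}=\sum_{a\in\mathcal A_{K,c}}\mu_aa$. Applying the Cauchy–Schwarz inequality to $\nabla F_K=\sum_cg_{K,c}$, we get
$$\nabla^2\Phi\preceq C\chi^{-1/2}\Lambda\Phi H,\qquad H=\sum_c(b/\lambda)^{\kappa/2}\sum_K\pi_K\Big(\sum_{a\in\mathcal A_{K,c}}\mu_a\rho_a^\chi aa^\top+\Lambda g_{K,c}g_{K,c}^\top\Big).\tag{4.2}$$
The function $u(y)$ is Lipschitz and $\rho_j\le k$. Hence $H(w)$ is Lipschitz in $w$ for fixed $M$, and $\operatorname{tr}H\le M^C$.

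### 4.3 Rotating the increments

From now on $t$ denotes continuous time. The Skorokhod embedding (Hall and Heyde (1980), Theorem A.1) gives iid pairs $(V_x,\vartheta_x)$ of Brownian motions and possibly randomized stopping times with
$$\varepsilon_x=V_x(\vartheta_x),\qquad\mathbb E\vartheta_x=1,\qquad\mathbb E\vartheta_x^{p/2}\le C.$$
Let $\Sigma_t=\operatorname{diag}(1\{\vartheta_x>t\})$ and $q_t=\mathbb P(\vartheta_x>t)$. For any progressively measurable orthogonal matrices $O_t$, Lévy's theorem shows that
$$Z=\int_0^\infty q_t^{1/2}O_t\,dV(t)$$
is standard Gaussian. Put $W_t=\int_0^t(\Sigma_s-q_s^{1/2}O_s)\,dV(s)$.

Let $t_*=M^{4/p+\kappa}$ and take a fine partition $\{t_j\}$ of $[0,t_*]$. For $t\in(t_j,t_{j+1}]$, let $O_t$ be a measurably chosen orthogonal minimizer of
$$\|H(W_{t_j})^{1/2}(\Sigma_t-q_t^{1/2}O)\|.$$
After $t_*$, take $O_t=I$. This defines the coupling recursively.

## 5. Concluding Remarks

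Under (A1) and (A2), freedom in the position and shape of the triangles costs only a constant, while freedom in their size costs an iterated logarithm. The best constant and the endpoint $\gamma=1/2-2/p$ remain open. Theorem 2 concerns sums over triangles. Smoothness constraints cancel part of the error along shared edges, so a smooth spline fit may admit a closer coupling than its normal equations do.

## Supplementary Material: Technical Proofs

Constants $C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_AM^{-A}$ for every $A$, uniformly in all indices. Polynomially many such events hold together w.o.p.

### S1. Geometry

**Proof of Lemma 1.** Let $\varphi_b$ be the function on $K$ that equals, on each $b$-block, the value of $1_T$ at the lower left pixel of that block. Then
$$1_{T\cap K}=\varphi_\ell+\sum_{b<\ell}(\varphi_b-\varphi_{2b}).$$
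The difference $\varphi_b-\varphi_{2b}$ is nonzero on a block only if one of the three half-planes defining $T$ separates its corner from its parent's corner. Split the difference into three parts according to the first half-plane that does so. Each part is supported in a tube of width $b$. We regard $\varphi_\ell$ as a part of width $\ell$.

Fix a tube. The parts supported in it take values in $\{-1,0,1\}$ on at most $k_0=C\ell/b$ blocks. On any $k$ blocks they show at most $Ck^6$ patterns, because half-planes cut $O(k^2)$ subsets from $2k$ points.

We now use Dudley's (1978) argument. If $Q\ge2$ parts differ pairwise on more than $\lambda k_0$ blocks, then $\lceil2\lambda^{-1}\log Q\rceil$ random blocks separate them all with positive probability. So $Q\le C(\lambda^{-1}\log Q)^6$, whence $Q\le C\lambda^{-7}$.

Thus there are nets $\mathcal U_\lambda$ of Hamming radius $\lambda k_0$ and size at most $C\lambda^{-7}$. They start with $\mathcal U_1=\{0\}$ and contain all parts once $\lambda k_0<1$. For $\lambda k_0\ge1$, take as links the vectors $\pm\ell^{-1/2}(u-u')$, where $u\in\mathcal U_{\lambda/2}$ and $u'$ is a nearest member of $\mathcal U_\lambda$. Pad with zero vectors to obtain (b). Property (a) is immediate, and telescoping gives (c). ∎

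Throughout, unprimed and primed objects have scales $\ell,\ell'$ and widths $b,b'$. Put $B=\max(b,b')$ and $\ell_*=\min(\ell,\ell')$. Let $n_s(\tau,\tau')$ count the $s$-blocks that meet both tubes. The next estimate is in the spirit of Córdoba (1977).

**Lemma 2.** *Let $\tau'$ be fixed and let $\tau$ be uniform among the tubes of $K$ of width $b$. For $s\le\ell_*$ and $y\ge1$,*
$$\mathbb E\big[n_s^{3/2}1\{n_s\ge y\}\big]\le CB^5(\ell_*/\ell)y^{-1/2}.$$

**Proof.** If $\phi\in[0,\pi/2]$ is the angle between the tubes, an area comparison gives $n_s\le CB^2\min(1/\phi,\ell)$. So $n_s\ge y$ is possible only for a proportion $CB^3/y$ of the directions.

Fix a direction. At most $CB\ell_*/s$ of the $s$-blocks of $K$ meet $\tau'$, and each meets $\tau$ with probability at most $CBs/\ell$. Markov's inequality now gives $\mathbb P(n_s\ge y)\le CB^5(\ell_*/\ell)y^{-2}$. Integrating this tail proves the lemma. ∎

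### S2. A matrix inequality

The next lemma combines a bound of Powers–Størmer (1970) type with a chi-square bound, using the diagonalization of Fuchs and Caves (1995).

**Lemma 3.** *Let $H,\Sigma\succeq0$, $q>0$ and $\Sigma-qI=D'+D''$ with $D',D''$ symmetric. Then*
$$\min_{O\text{ orthogonal}}\|H^{1/2}(\Sigma^{1/2}-q^{1/2}O)\|^2\le2\|H^{1/2}D'H^{1/2}\|_*+4q^{-1}\|H^{1/4}D''H^{1/4}\|^2.$$

**Proof.** By continuity assume $H,\Sigma\succ0$. Let $A=H^{1/2}\Sigma H^{1/2}$ and let $U\succ0$ solve $UAU=qH$. The matrix $O=(qH)^{-1/2}UH^{1/2}\Sigma^{1/2}$ is orthogonal. In an orthonormal eigenbasis of $U$, its cost is
$$\operatorname{tr}\{(I-U)A(I-U)\}=\sum_j\{A_{jj}^{1/2}-(qH_{jj})^{1/2}\}^2.$$

Put $E'=H^{1/2}D'H^{1/2}$ and $E''=H^{1/2}D''H^{1/2}$. We have $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$. Distinguishing whether $|E'_{jj}|\ge|E''_{jj}|$, the $j$-th term is at most $2|E'_{jj}|+4(E''_{jj})^2/(qH_{jj})$. Clearly $\sum_j|E'_{jj}|\le\|E'\|_*$.

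Let $\Gamma=\operatorname{diag}(E''_{jj}/H_{jj})$ and $S=\sum_j(E''_{jj})^2/H_{jj}$. Then
$$S=\operatorname{tr}(\Gamma E'')\le\|H^{1/4}\Gamma H^{1/4}\|\,\|H^{1/4}D''H^{1/4}\|,$$
while $\|H^{1/4}\Gamma H^{1/4}\|^2=\operatorname{tr}\{(H^{1/2}\Gamma)^2\}\le\|H^{1/2}\Gamma\|^2=S$. Hence $S\le\|H^{1/4}D''H^{1/4}\|^2$. ∎

Define $\mathcal N(D)=\sup_w\|H(w)^{1/2}DH(w)^{1/2}\|_*$. For diagonal $D$ and $H=H(w)$,
$$\|H^{1/4}DH^{1/4}\|^2=\operatorname{tr}(H^{1/2}DH^{1/2}D)\le\mathcal N(D)\max_x|D_x|.\tag{S.1}$$

### S3. The main estimate

Call a random diagonal matrix $D$ with entries in $[-1,1]$ *$(L,\omega)$-admissible* if:

- its restrictions to distinct $L$-blocks are independent;
- when $L<M$, its entries have mean zero and sum to zero on every $L$-block;
- for every block $Q$ of side $s\in[\min(L,\ell_1),L]$ and every $m\ge1$, the $L^m$ norm of $\sum_{x\in Q}|D_x|$ is at most $C_m\omega s$.

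**Lemma 4.** *If $D$ is $(L,\omega)$-admissible, then $\mathcal N(D)\le C\omega^{1-2\kappa}L^{7\kappa}$ w.o.p.*

**Proof.** *Step 1: regularity of $D$.* Put $G_{aa'}=(\ell\ell')^{1/2}a^\top Da'$. We show that w.o.p., for all links and families,
$$\sum_x|D_x|a_x^2\le C\omega L^\kappa\quad\text{if }b\le L,\tag{S.2}$$
$$\|\Pi_bDa'\|^2\le C\omega^2Lb^{\kappa-2}\quad\text{if }b'<L<b,\tag{S.3}$$
$$G_{aa'}^2\le L^2n_1(\tau_a,\tau_{a'})\log^2M,\tag{S.4}$$
$$|\mathcal A_{K,c}|^{-1}\sum_{a\in\mathcal A_{K,c}}|G_{aa'}|^3\le CL^3B^5\ell_*/\ell.\tag{S.5}$$

Suppose $s\le\ell$, and consider at most $C\ell/s$ independent variables with $L^m$ norms at most $C_m$. By the Marcinkiewicz–Zygmund and Markov inequalities, their sum is w.o.p. at most
$$C\ell/s+\ell^\kappa(\ell/s)^{1/2}\le C(\ell/s)s^\kappa.\tag{S.6}$$
Covering $\tau_a$ by blocks of side $s=\min(L,\ell)$ gives (S.2).

For (S.3), put $s=\min(L,\ell')$ and $S=\min(b,\ell')$. For a $b$-block $P$, let $Y_P=\ell'^{1/2}\sum_{x\in P}D_xa'_x$. At most $C\ell'/S$ of these independent variables are nonzero. Each is a sum of at most $CS/s$ independent centered terms with $L^m$ norms at most $C_m\omega s$. So $Y_P^2$ has $L^m$ norm at most $C_m\omega^2sS$. Apply (S.6) to $\|\Pi_bDa'\|^2=\sum_PY_P^2/(b^2\ell')$.

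When $L<M$, $G_{aa'}$ is a sum over $L$-blocks $Q$ of independent centered terms bounded by $4|Q\cap\tau_a\cap\tau_{a'}|$. Hoeffding's inequality gives (S.4) and $\mathbb E|G_{aa'}|^3\le CL^3n_1^{3/2}$. When $L=M$, both follow from $|G_{aa'}|\le4n_1$.

For (S.5), put $y=\ell_*^{1/10}$. The links with $n_1\ge y$ are handled by (S.4) and Lemma 2. The contribution of the others has mean at most $CL^3B^5\ell_*/\ell$, again by Lemma 2. It depends on at most $CB\ell_*$ of the $L$-blocks. Changing one block affects a proportion at most $CLB/\ell$ of the terms, each by at most $64y^3$. By the bounded differences inequality, the deviation from the mean is w.o.p. at most $CLB^{3/2}\ell_*^{4/5}(\log M)/\ell$. This proves (S.5).

The rest of the proof is deterministic and uniform in $w$.

*Step 2: decomposition of $H$.* Let $A_c$ have the rows $(\pi_K\mu_a)^{1/2}a^\top$, over all boxes $K$ and all $a\in\mathcal A_{K,c}$. The weights $\pi_K\mu_a$ sum to at most one. Fix a power of two $z_0\in[2J^{96},4J^{96})$. For each class define the following *pieces*, each with a *level* $z$:

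1. the rows of $A_c$ with $\rho_a<z_0$, with level $1$;
2. for each power of two $z\ge z_0$, the rows with $z\le\rho_a<2z$, with level $z$;
3. the matrix with rows $\pi_K^{1/2}g_{K,c}^\top$, with level $\ell_1$.

Each piece $A$ equals $A_c$ multiplied on the left by a contraction. Hence $\|AE\|\le\max_a\|E^\top a\|$ for every matrix $E$, the maximum being over links of class $c$.

Note that $z_0^\chi\le C$ and $\Lambda\le C\ell_1^{\chi_0}$. By (4.2), $H=\mathbf A^\top\mathbf A$, where $\mathbf A$ stacks the pieces with rows rescaled by at most $C(b/\lambda)^{\kappa/4}z^{\chi_0/2}$. Consequently
$$\|H^{1/2}DH^{1/2}\|_*=\|\mathbf AD\mathbf A^\top\|_*\le C\sum_{A,A'}\Big(\frac{bb'}{\lambda\lambda'}\Big)^{\kappa/4}(zz')^{\chi_0/2}\,\Theta,\qquad\Theta=\|ADA'^\top\|_*.\tag{S.7}$$

*Step 3: two direct bounds.* Since $\Theta\le\|A\|\|A'\|$,
$$\Theta\le CB(\lambda\lambda')^{1/2}.\tag{S.8}$$
We also have
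$$\Theta\le C\omega(LB)^\kappa\min(1,L/B)^{1/2}.\tag{S.9}$$
To see this, assume $b\ge b'$. If $b\le L$, use $\Theta\le\|A|D|^{1/2}\|\,\|A'|D|^{1/2}\|$ and (S.2). If $b>L$ and $b'\ge L$, then $\Theta=0$, since $D$ sums to zero on $L$-blocks. If $b'<L<b$, then $A=A\Pi_b$, so $\Theta\le\|A\|\|A'D\Pi_b\|$ and (S.3) applies.

*Step 4: decay in the level.* We claim that
$$\Theta\le C\lambda^{-7/2}LB^3z^{-1/48}.\tag{S.10}$$
We may replace $A'$ by $A_{c'}$. For a piece $A$ of the first kind, the claim follows from (S.8). For the third kind, summing over rows and using (S.4) and $|\tau_{a'}|\le CB\ell'$ gives
$$\Theta^2\le\max_{a'}\sum_K\max_{a\in\mathcal A_{K,c}}(a^\top Da')^2\le CL^2B(\log^2M)/\ell_1,$$
which suffices.

For the second kind, split $A$ and $A'$ by scale. There are at most $J^2\le z^{1/48}$ pairs of scales. It is therefore enough to prove (S.10) with $z^{-1/24}$ for fixed $\ell,\ell'$.

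Let $\mathcal B_K$ be the links of the piece in $K$. They form a proportion at most $1/z$ of $\mathcal A_{K,c}$, and $|\mathcal B_K|\mu_a\le2$ for $a\in\mathcal B_K$. Apply $\|E\|_*\le(\operatorname{rank}E)^{1/2}\|E\|$ to the rows from each box, and then Cauchy–Schwarz over boxes. This yields
$$\Theta^2\le2\max_{a'}\sum_K\sum_{a\in\mathcal B_K}(a^\top Da')^2,\tag{S.11}$$
where $a'$ runs over the links in $A'$.

For a set $S$, let $\nu_K(S)$ be the proportion of $\mathcal A_{K,c}$ consisting of links in $\mathcal B_K$ whose tubes meet $S$. Hölder's inequality and (S.5) give
$$\sum_{a\in\mathcal B_K}(a^\top Da')^2\le C\lambda^{-7}L^2B^{10/3}\,\frac{\ell}{\ell'}\Big(\frac{\ell_*}{\ell}\Big)^{2/3}\nu_K(\tau_{a'})^{1/3}.\tag{S.12}$$
If $\ell'\ge\ell$, then $\tau_{a'}$ meets at most $CB\ell'/\ell$ boxes $K$, and $\nu_K\le1/z$. So $\Theta^2\le C\lambda^{-7}L^2B^{13/3}z^{-1/3}$, as required.

Suppose $\ell'<\ell$. Call an $\ell'$-box $K'\subset K$ *light* if $\nu_K(K')\le z^{-1/4}\ell'/\ell$, and *heavy* otherwise. For the rows of $A'$ from light boxes, (S.11) and (S.12) give $\Theta^2\le C\lambda^{-7}L^2B^{10/3}z^{-1/12}$.

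For the heavy boxes, Hölder's inequality and Lemma 2 with $s=\ell'$ show that
$$\sum_{K'\subset K}\nu_K(K')^2=|\mathcal A_{K,c}|^{-2}\sum_{a,\tilde a\in\mathcal B_K}n_{\ell'}(\tau_a,\tau_{\tilde a})\le CB^{10/3}z^{-4/3}.$$
Since $\|a1_{K'}\|^2\le CB\ell'/\ell$, it follows that
$$\sum_{K'\text{ heavy}}\sum_{a\in\mathcal B_K}\mu_a\|a1_{K'}\|^2\le CBz^{5/4}\sum_{K'}\nu_K(K')^2\le CB^{13/3}z^{-1/12}.$$
So the columns of $A$ in heavy boxes have total squared norm at most $CB^{13/3}z^{-1/12}$. The remaining rows of $A'$ are supported in these boxes, and $\|A'\|^2\le CB$. They therefore contribute at most $CB^3z^{-1/24}$ to $\Theta$. This proves (S.10).

*Step 5: summation.* By symmetry, (S.10) implies $\Theta\le C(\lambda\lambda')^{-7/4}LB^3(zz')^{-1/96}$. Take the geometric mean of this bound, (S.8) and (S.9), with weights $\kappa/7$, $13\kappa/7$ and $1-2\kappa$:
$$\Theta\le C\omega^{1-2\kappa}L^{2\kappa}B^{4\kappa}\min(1,L/B)^{1/2-\kappa}(\lambda\lambda')^{\kappa/2}(zz')^{-\chi_0}.$$
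Insert this in (S.7). The sums over $\lambda,\lambda',z,z'$ are bounded geometric series. The sum over $b,b'$ is at most $CL^{9\kappa/2}$. ∎

### S4. Proof of Theorem 1

Let $\Sigma$ be diagonal with iid Bernoulli$(q)$ entries, and put
$$\Psi(\Sigma,q)=\sup_w\min_O\|H(w)^{1/2}(\Sigma-q^{1/2}O)\|^2.$$

**Lemma 5.** *Uniformly in $q\in[0,1]$, w.o.p. $\ \Psi(\Sigma,q)\le C\{q^{(1-9\kappa)/2}+M^{9\kappa-\alpha}\}$.*

**Proof.** The case $q=0$ is trivial. Identify diagonal matrices with functions on $\mathbb G$. Let $L_0$ be the largest power of two not exceeding $\min(q^{-1/2},\ell_1)$. With $D=\Sigma-qI$ and $\Pi_{2M}=0$, write
$$D=D_0+\sum_{L_0\le\beta\le M}D_\beta,\qquad D_0=D-\Pi_{L_0}D,\qquad D_\beta=\Pi_\beta D-\Pi_{2\beta}D,$$
where $\beta$ runs over powers of two.

The number of ones in an $L_0$-block has mean at most one, and hence bounded moments. Thus $D_0$ is $(L_0,1/L_0)$-admissible. For a block $Q$ of side $L_\beta=\min(2\beta,M)$, put $\zeta_Q=\max_Q|D_\beta|$. By the Marcinkiewicz–Zygmund inequality, its $L^m$ norm is at most $C_m/(\beta L_0)$. So $D_\beta$ is $(L_\beta,1/L_0)$-admissible.

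If $q<\ell_1^{-2}$, then $L_0=\ell_1$. Lemma 3 with $D''=0$ and Lemma 4 give $\Psi\le CM^{9\kappa}/\ell_1$.

Otherwise $q\asymp L_0^{-2}$. Let $D''_\beta$ be the restriction of $D_\beta$ to the blocks with $\zeta_Q\le L_0^{-2}(L_0/\beta)^{1/2}$, and let $D'_\beta=D_\beta-D''_\beta$. For $\beta<M$ both are centered, because the four values of $D_\beta$ on $Q$ are exchangeable and sum to zero. Thus $D''_\beta$ is $(L_\beta,1/L_0)$-admissible. On the other blocks $\zeta_Q\le\zeta_Q^2L_0^2(\beta/L_0)^{1/2}$, so $D'_\beta$ is admissible with $\omega=L_0^{-1}(L_0/\beta)^{1/2}$.

Apply Lemma 3 with $D'=D_0+\sum D'_\beta$ and $D''=\sum D''_\beta$. The triangle inequality, (S.1) and Lemma 4 give
$$\Psi\le CL_0^{9\kappa-1}\Big[1+\sum_\beta(L_0/\beta)^{1/2-8\kappa}+\Big\{\sum_\beta(L_0/\beta)^{1/4-7\kappa/2}\Big\}^2\Big]\le Cq^{(1-9\kappa)/2}.\qquad∎$$

We return to the coupling of Section 4.3. We have $q_t\le\min(1,Ct^{-p/2})$, $p(1-9\kappa)>4$ and $t_*M^{9\kappa-\alpha}\le1$. Moreover $\Psi\le M^C$ always. Lemma 5, Fubini's theorem and Markov's inequality therefore give $\int_0^{t_*}\Psi(\Sigma_t,q_t)\,dt\le C$ w.o.p.

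Let $k_t=\|H(W_t)^{1/2}(\Sigma_t-q_t^{1/2}O_t)\|^2$. Since $H$ is Lipschitz, $k_t\le\Psi(\Sigma_t,q_t)+C_M\|W_t-W_{t_j}\|$ on $(t_j,t_{j+1}]$. Also $\mathbb E\|W_t-W_{t_j}\|^2\le4N(t-t_j)$. For a sufficiently fine partition, $\int_0^{t_*}k_t\,dt\le C$ except with probability $C/M$.

By Itô's formula and (4.2),
$$\Phi(W_t)\exp\Big(-C\chi^{-1/2}\Lambda\int_0^tk_s\,ds\Big)$$
is a nonnegative supermartingale. It starts below $2M^2\exp(C\chi^{-1/2}\Lambda)$. Since $\Lambda=\log M$, Markov's inequality yields
$$\max_KF_K(W_{t_*})\le C\chi^{-1/2}\le C\mathcal L$$
except with probability $C/M$.

All $\vartheta_x$ are at most $t_*$, except with probability $CM^{-p\kappa/2}$. In that case $\varepsilon-Z=W_{t_*}-Z'$, where $Z'=\int_{t_*}^\infty q_t^{1/2}dV(t)$. The entries of $Z'$ are independent Gaussians with variance at most $Ct_*/M^2$. Thus $\ell^{-1/2}Z'(T\cap K)$ has variance at most $CM^{-9\kappa}$. There are polynomially many pixel sets $T\cap K$, so w.o.p. all these variables are bounded by one.

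Finally, a triangle $T$ with $|T|\le\ell_2$ meets at most four boxes of the smallest scale $\ell\ge\max(|T|,\ell_1)$. The theorem follows from (4.1). ∎

### S5. Proof of Theorem 2

Work in pixel units on a largest subgrid whose side is a power of two, and let $N$ now denote its size. Let $\ell$ run over the powers of two in $(Mh_1/4,Mh_2/2]$, and let $J$ be their number. Again $\log(eJ)\asymp\mathcal L^2$.

For $y>0$, let $\mathcal K_\ell$ be the set of $w$ such that
$$|w(S\cap Q)|\le y\,\ell'^{1/2}$$
for all closed half-planes $S$, all scales $\ell'\le\ell$ in this range, and all $\ell'$-blocks $Q$. These sets are closed, convex, symmetric and decreasing in $\ell$. Each $\mathcal K_\ell$ is a product over $\ell$-blocks. Let $\mathcal K$ be the smallest of them. By (2.1), $\mathcal D(w)\le y/24$ implies $w\in\mathcal K$.

*Step 1: a frame inequality.* This is a two-sided form of the $L^2$ estimates of Beck (1985) and Alexander (1990). Let $\psi=1_{(0,1]}-1_{(-1,0]}$ and $\psi_{\theta,u}(x)=\psi(x\cdot e_\theta-u)$. For finitely supported $w$ on $\mathbb Z^2$,
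$$\int_0^\pi\!\!\int_{\mathbb R}\langle w,\psi_{\theta,u}\rangle^2\,du\,d\theta=\frac8\pi\int_{\mathbb R^2}|\widehat w(v)|^2\frac{\sin^4(|v|/2)}{|v|^3}\,dv\asymp\|w\|^2.\tag{S.13}$$
The equality is Plancherel's theorem in $u$, followed by polar coordinates. For the comparison, periodize the weight over $2\pi\mathbb Z^2$. The result is continuous and positive on $[-\pi,\pi]^2$. The unshifted term is positive away from the origin, and the term shifted by $2\pi(1,1)$ is positive at the origin.

For an $\ell$-block $Q$, the function $\psi_{\theta,u}1_Q$ vanishes unless $(\theta,u)$ lies in a set of measure $C\ell$. Also $|\langle w1_Q,\psi_{\theta,u}\rangle|\le4y\ell^{1/2}$ for $w\in\mathcal K_\ell$. Hence
$$\|w\|^2\le Cy^2N\quad\text{for }w\in\mathcal K.\tag{S.14}$$

*Step 2: an energy increment.* Fix $\delta_0>0$ and write $y^2=\delta_0A$ with $A\ge1$. Let $\xi$ have iid symmetric entries of variance at most two, and let $Y_\ell$ be its Euclidean projection onto $\mathcal K_\ell$. The restrictions of $Y_\ell$ to $\ell$-blocks are iid and symmetric. We claim that, for a power of two $R\asymp A^2$ and absolute constants $c,C$,
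$$\mathbb E\|Y_\ell\|^2\ge\delta_0N\quad\Longrightarrow\quad\mathbb E\operatorname{dist}(Y_\ell,\mathcal K_{R\ell})^2\ge c\delta_0e^{-CA}N,\tag{S.15}$$
whenever $R\ell$ is in the range of scales.

Fix an $R\ell$-block $K$ and put $U=\langle Y_\ell1_K,\psi_{\theta,u}\rangle$. This is a sum of at most $CR$ independent symmetric terms bounded by $4y\ell^{1/2}$, so $\operatorname{Var}U\le CRy^2\ell$. By (S.13), $\iint\operatorname{Var}U\ge c\delta_0(R\ell)^2$, and the integrand is supported on a set of measure $CR\ell$. It follows that
$$\operatorname{Var}U\ge v_0:=c_1\delta_0R\ell$$
on a set of parameters of measure at least $cR\ell/A$, for an absolute constant $c_1\in(0,1]$.

Take $k=\lceil100A/c_1\rceil$ and $R\ge32kA/c_1$. Then the square of each term is at most $v_0/(2k)$. For the parameters just found, the terms can be divided greedily into $k$ groups, each of variance at least $v_0/(2k)$. The fourth moment of a group sum is at most four times its squared variance. By symmetry and the Paley–Zygmund inequality, each group sum is at least $\{v_0/(4k)\}^{1/2}$ with probability at least $1/32$. Thus
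$$\mathbb P\{U\ge5y(R\ell)^{1/2}\}\ge32^{-k}.$$
For every $w\in\mathcal K_{R\ell}$, (S.13) gives
$$\|(Y_\ell-w)1_K\|^2\ge c\iint\{U-4y(R\ell)^{1/2}\}_+^2.$$
Taking expectations and summing over $K$ proves (S.15).

Since $\mathcal K_{R\ell}\subset\mathcal K_\ell$, convexity gives
$$\operatorname{dist}(\xi,\mathcal K_{R\ell})^2\ge\operatorname{dist}(\xi,\mathcal K_\ell)^2+\operatorname{dist}(Y_\ell,\mathcal K_{R\ell})^2.$$
Also $\mathbb E\operatorname{dist}(\xi,\mathcal K)^2\le2N$. If the premise of (S.15) held at every scale, we would therefore have
$$\lfloor(J-1)/\log_2R\rfloor\,c\delta_0e^{-CA}\le2.$$
Choose $A=(\log J)/(2C)$. The last inequality fails for $J\ge J_0(\delta_0)$, so some scale then has $\mathbb E\|Y_\ell\|^2<\delta_0N$.

*Step 3: noise is nearly orthogonal to $\mathcal K$.* Assume $J\ge J_0$, and define
$$g(x)=\max\{\langle x,w\rangle:w\in\mathcal K,\ \|w\|\le3N^{1/2}\}.$$
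At the scale just found, $\langle\xi-Y_\ell,w-Y_\ell\rangle\le0$ for all $w\in\mathcal K$. Hence $g(\xi)\le\|Y_\ell\|(\|\xi\|+3N^{1/2})$ and $\mathbb Eg(\xi)\le5\delta_0^{1/2}N$.

Apply this to $\xi=-Z$ and to $\xi=\varepsilon-\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Jensen's inequality gives $\mathbb Eg(\varepsilon)\le\mathbb Eg(\varepsilon-\varepsilon')$. The one-sided Efron–Stein inequality, used with a maximizing $w$, gives
$$\operatorname{Var}g(\varepsilon)\le9N\,\mathbb E\max_x(\varepsilon_x-\varepsilon'_x)^2=o(N^2),$$
and likewise for $Z$. Thus
$$g(\varepsilon)+g(-Z)\le\{10\delta_0^{1/2}+o_p(1)\}N.\tag{S.16}$$

*Step 4: conclusion.* Let $d_0>0$ be the quadratic Wasserstein distance between the error law and $N(0,1)$, and put $W=\varepsilon-Z$. The quantity $\|W\|/N^{1/2}$ is at least the Wasserstein distance between the empirical laws of $\varepsilon$ and $Z$, which tends to $d_0$ in probability. So, under any coupling,
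$$d_0^2N/2\le\|W\|^2\le9N$$
with probability tending to one.

Take $\delta_0^{1/2}=d_0^2/40$. If $J\ge J_0$ and $W\in\mathcal K$, then on this event
$$\|W\|^2=\langle\varepsilon,W\rangle+\langle-Z,W\rangle\le g(\varepsilon)+g(-Z).$$
By (S.16), this has probability tending to zero. Hence $\mathcal D(W)>y/24\ge c(\log J)^{1/2}$ with probability tending to one. If $J<J_0$, then $\mathcal L$ is bounded, and (S.14) with $y$ a small multiple of $d_0$ gives the claim. ∎

### S6. Proofs of the corollaries

**Proof of Corollary 1.** Treating the boundary curves separately, assume that $P$ is simple. Parametrize its boundary by a circle, giving edge $e$ an arc of length $\bar e=\max(|e|,h_1)$. Bisect the circle repeatedly until the arcs are shorter than $h_1$, and at each stage replace the arcs by chords. After a tiny generic translation, no pixel lies on any chord.

Bisecting an arc of length $s$ changes the winding number of the inscribed polygon by the signed indicator of a triangle of diameter at most $s$. This triangle is degenerate unless the arc contains a vertex. At the end, one further triangle of diameter at most $h_1$ per vertex recovers $P$.

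At most $C\{1+\sum_e\min(1,\bar e/s)\}$ arcs of length $s$ contain a vertex. Multiplying by $s^{1/2}$ and summing over the successive lengths $s\le\sum_e\bar e$ gives at most $C\sum_e\bar e^{1/2}$. Now apply Theorem 1, cutting any triangle of diameter above one into four. ∎

**Proof of Corollary 2.** By the Marcinkiewicz–Zygmund inequality, $n^{-1/2}\sum_t\varepsilon_{t,x}$ satisfies (A1) uniformly in $n$. Couple it with $Z$ by Theorem 1. Put $Z_{t,x}=n^{-1/2}Z_x+Z'_{t,x}-n^{-1}\sum_sZ'_{s,x}$, where the $Z'_{t,x}$ are new independent standard Gaussians. The $Z_{t,x}$ are iid $N(0,1)$.

The function $b_1^ib_2^jb_3^k1_T$ is a probability mixture of indicators of the sets $\{b_1\ge u_1,b_2\ge u_2,b_3\ge u_3\}$ with $u_1,u_2,u_3\ge0$. These are subtriangles of $T$, points or empty. Integrating the mixed derivative of $\sigma$ represents it as an integral of quadrant indicators against a finite signed measure. A triangle meets a quadrant in a convex polygon with at most five sides, so (2.1) completes the proof. ∎
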